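# Persistence of Solutions of Variational Inequalities under Smooth Perturbations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that no algorithm can decide whether an isolated solution of a variational inequality survives all smooth perturbations of the variational inequality function. This holds already for linear complementarity problems with integer data, and for every class of perturbations between the polynomials and the continuously differentiable functions. Qiu and Magnanti conjectured that the first-order limits of the perturbed solutions are exactly the solutions of the linearized problem. We show that it is undecidable whether this identity holds for all smooth problems with a given linearization, even when the Jacobian has positive entries and the linearized problem has exactly two solutions. The matrices in these results are not symmetric, and their order is unbounded. We also give a consequence for Nash equilibria of quadratic games.

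**Key Words.** Sensitivity analysis, Variational inequalities, Complementarity problems, Degree theory, Undecidability.

## 1. Introduction

This paper concerns the perturbed variational inequality

$$\mathrm{VI}(\varepsilon):\quad \text{find } x\in\Omega \text{ such that } F(x,\varepsilon)^T(x'-x)\ge 0 \text{ for all } x'\in\Omega ,$$

where $\Omega\subseteq\mathbb R^n$ is the feasible region and $\varepsilon$ is a parameter. Sensitivity analysis linearizes the problem at a known solution and tries to infer the behavior of the perturbed solutions. Its first question is whether perturbed solutions exist near the given one. For a smooth equation whose linearization has an isolated solution, the implicit function theorem says that they do. We ask what can replace that theorem for variational inequalities. Since our answer is negative, we work with the simplest region, $\Omega=\mathbb R^n_+$.

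The known sufficient conditions have been weakened in stages. Tobin [1986] obtained a differentiable solution under linear independence, strict complementarity and a second order condition. Robinson [1980] obtained a unique Lipschitz solution under strong regularity, a condition that can be tested in finitely many steps on polyhedra (see Dontchev and Rockafellar [1996]). Robinson [1982] and Qiu and Magnanti [1987] gave up uniqueness and assumed positive definiteness only on the critical cone. Qiu and Magnanti showed that every first-order limit of perturbed solutions solves the linearized problem, and they conjectured the converse. Ha [1987] and Gowda and Pang [1994] replaced definiteness by the requirement that the solution have nonzero topological index.

The case of index zero remains. For continuous perturbations of a fixed point problem in Euclidean space, a solution of index zero can always be removed (O'Neill [1953]). For smaller classes of perturbations it may survive, as Hauk and Hurkens [2002] showed for equilibrium components of games. Govindan, Laraki and Pahl [2024] and Pahl [2026] give settings in which the index is again decisive. The closest work on computability that we know is that of Franek and Krčál [2015], which builds on Čadek et al. [2014]. They show that persistence of a zero of a piecewise linear map under *continuous* perturbations is decidable for square systems. It becomes undecidable for suitable systems with more unknowns than equations.

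We show that *smooth* perturbations make the square problem undecidable. From a two-counter machine we compute an integer matrix $A$ whose homogeneous complementarity problem has only the zero solution. If the machine runs forever, this solution survives every perturbation that is small in the Lipschitz norm. If the machine halts, a polynomial perturbation destroys it (Theorem 3.1). Hence no computable condition on the linearization is both necessary and sufficient for persistence. The same is true of the identity conjectured by Qiu and Magnanti, under their regularity and second order hypotheses (Theorem 4.1). In all these instances the index is zero and a continuous perturbation removes the solution.

The mechanism is as follows. At the scale of its own size, a perturbation with small derivative acts like a translation. If the translated problem has a segment of solutions, however, the perturbation can vary freely along that segment. We use one such segment as a time axis. Over each of its points lie further segments, on which the perturbation can store winding numbers. These serve as the counters of the machine. The main difficulty is that the perturbation also changes every equation that defines the machine. We add switches that create a solution as soon as any of these changes exceeds a threshold.

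Section 2 defines persistence and expresses the halting problem through winding numbers. Section 3 builds the complementarity problem and proves the main theorem. Section 4 treats the conjecture of Qiu and Magnanti and Nash equilibria.

## 2. Persistence and winding numbers

Throughout, $\|\cdot\|$ is the maximum norm, $e$ is a vector of ones, and $|N|$ is the largest absolute value of an entry of a matrix $N$. We put $r^+=\max(r,0)$ and $r^-=(-r)^+$. We write $x\perp w$ for $x\ge0$, $w\ge0$, $x^Tw=0$, and call $w_l$ the *row* of the variable $x_l$. Thus $\mathrm{VI}(\varepsilon)$ reads $x\perp F(x,\varepsilon)$.

A matrix $A$ is an $R_0$ *matrix* if $x\perp Ax$ implies $x=0$. In that case $\|\min(x,Ax)\|\ge c\|x\|$ for some $c>0$. Consequently, if $G$ has Lipschitz constant at most $c/2$, then

$$x\perp Ax+G(x)\quad\text{implies}\quad \|x\|\le 2\|G(0)\|/c. \tag{2.1}$$

The *degree* of $A$ is the Brouwer degree of $x\mapsto\min(x,Ax)$, that is, the index of the solution $0$. It is constant along paths of $R_0$ matrices. It is zero if $x\perp Ax+q$ is unsolvable for some $q$, and it is one if $A$ has positive entries (see Cottle, Pang and Stone [3, Chapter 6]).

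Fix any class $\mathcal C$ of functions $F(x,\varepsilon)$, defined near the origin of $\mathbb R^n\times\mathbb R$, that contains the polynomials and is contained in $C^1$.

**Definition 2.1.** An $R_0$ matrix $A$ is *persistent* if, for every $F\in\mathcal C$ with $F(0,0)=0$ and $\nabla_xF(0,0)=A$, and every neighborhood $U$ of $0$, problem $\mathrm{VI}(\varepsilon)$ has a solution in $U$ for all sufficiently small $\varepsilon$.

**Example 2.1.** The scalar problem $x\perp a-x$ has the two solutions $0$ and $a$ when $a>0$, and none when $a<0$. So the matrix $(-1)$ is not persistent. We will use this problem as a switch.

Matrices of nonzero degree are persistent. The next result, an adaptation of Hopf's classical argument, shows that without smoothness the degree would settle the matter.

**Proposition 2.1.** *If $A$ is an $R_0$ matrix of degree zero, then $x\perp Ax+G(x)$ has no solution for some bounded continuous function $G$. The same is then true of the uniformly small functions $\varepsilon G(x/\varepsilon)$, $\varepsilon>0$.*

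**Proof.** Put $w(x)=\alpha e-\min(x,Ax)$ for $x\ge0$. For small $\alpha>0$ we have $w^TAx<0$ when $\|x\|\ge1$, and $w_l>0$ when $x_l=0$. All solutions of $\min(x,Ax)=\alpha e$ lie in $(0,1)^n$, so $w$ has degree zero on this cube. By Hopf's extension theorem we can redefine $w$ inside the cube so that it never vanishes.

Let $F=-w$ for $\|x\|\le1$ and $F=Ax$ for $\|x\|\ge2$, and take continuously varying convex combinations in between. Then $w(x)$ is a feasible direction and $F(x)^Tw(x)<0$ at every $x\ge 0$. Hence $G=F-Ax$ has the required property. ∎

A *two-counter machine* has instructions of two types: "increase a counter and go to $s'$", and "if a counter is zero go to $s'$, and otherwise decrease it and go to $s''$". Whether a given machine halts from a given configuration is undecidable (Minsky [12]). We may assume that the machine empties both counters before it halts. We need a version of this problem in which moves are reversible and counters may be negative.

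**Definition 2.2.** A *counter graph* is a finite triangle-free graph on a vertex set $V$, together with the following data for $j=1,2$:

- a function $c_j:V\to\mathbb Z/4$ whose values at adjacent vertices differ by $0$ or $\pm1$;
- a set $Z_j\subseteq c_j^{-1}(0)$.

Two vertices $v^0,v^1\in Z_1\cap Z_2$ are distinguished. A *state* is a triple $(v,n_1,n_2)$ in which the integers $n_j$ satisfy $n_j\equiv c_j(v) \pmod 4$, and $n_j=0$ if $v\in Z_j$. Two states are adjacent if their vertices are adjacent and each $n_j$ changes by at most one. The graph is *solvable* if a chain of adjacent states joins $(v^0,0,0)$ to $(v^1,0,0)$.

The next proof uses the prime coding of Minsky [12] and Conway [2], and the observation of Post [15] that reversing the moves of a deterministic machine gives no new way to halt.

**Lemma 2.1.** *From a two-counter machine and an initial configuration one can compute a counter graph that is solvable if and only if the machine halts.*

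**Proof.** Assign distinct primes $\pi_s>3$ to the instructions, and the number $1$ to the halting state. Encode instruction $s$ with counter values $a,b$ as $\pi_s2^a3^b$. Let $k_0$ be the initial code and put $\Pi=6\prod_s\pi_s$.

Consider a residue $r\in\{0,\dots,\Pi-1\}$ divisible by exactly one $\pi_s$. One step of the machine multiplies any code $k\equiv r \pmod \Pi$ by a positive rational $\rho_r$, and both $\rho_rr$ and $\rho_r\Pi$ are integers. Define a partial function on $\mathbb Z$ by $f(k)=\rho_rk$ for all integers $k\equiv r$. The number $1$ is not in its domain, so the orbit of $k$ contains $1$ if and only if the orbit of $f(k)$ does. Hence the machine halts if and only if $k_0$ and $1$ are equivalent under the relation generated by $k\sim f(k)$.

An *arc of gain* $(g_1,g_2)$ is a path or cycle of at least four edges, with new interior vertices. Along it, integer labels run from $(0,0)$ to $(4g_1,4g_2)$, each changing by at most one per edge. The functions $c_j$ are these labels modulo $4$. Traversing the arc adds $4g_j$ to $n_j$.

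Take vertices $v^0,v^1,v_L,v_R$, and let $Z_1=\{v^0,v^1,v_R\}$ and $Z_2=\{v^0,v^1,v_L\}$. Join $v^0$ and $v^1$ to $v_L$ by arcs of gains $(k_0,0)$ and $(1,0)$. For each residue $r$ as above, add a vertex $w_r$ and three arcs:

- an arc from $v_L$ to $w_r$ of gain $(-r,\rho_rr)$;
- a cycle at $w_r$ of gain $(-\Pi,\rho_r\Pi)$;
- an arc from $w_r$ to $v_R$ of gain $(0,0)$.

Add one more branch of this form, with gains $(0,0)$, $(-1,1)$, $(0,0)$.

Branch $r$ joins exactly the pairs of states $(v_L,4k,0)$ and $(v_R,0,4f(k))$ with $k\equiv r$. The last branch joins $(v_L,4k,0)$ to $(v_R,0,4k)$. A chain that enters a branch and returns to the same end returns to the same state, because both components of the gain of the cycle are nonzero. Thus the graph is solvable exactly when $k_0\sim1$. ∎

We now represent a counter graph by a piecewise linear function with values in $\mathbb C$. For $p\in\mathbb R^V$ let

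$$\psi(p)=\min\Big\{\max_v p_v-1,\ \ 3-\|p\|,\ \ \min_{v,w}\max(-p_v,-p_w)\Big\},$$

where the last minimum runs over distinct nonadjacent vertices. The function $\psi$ is 1-Lipschitz and at most $1$. Call $v$ *leading* at $p$ if $p_v>1$. If $\psi(p)>0$, then $\|p\|<3$, some vertex is leading, and the positive coordinates of $p$ belong to one vertex or one edge.

Let $p(v)$ have coordinate $2$ at $v$ and $-2$ elsewhere. Put $p^0=p(v^0)$ and $p^1=p(v^1)$, and define

$$\omega_j(p)=\sum_{v}p_v^+\, i^{\,c_j(v)},\qquad \zeta_j(p)=\sum_{v\in Z_j}p_v^+,\qquad T_a(u)=(1-|u-a|)^+ .$$

Write $[\omega]_b$ for the complex number obtained by truncating the real and imaginary parts of $\omega$ to $[-b,b]$. With $u_1=3$ and $u_2=9$, set

$$\Theta(p,u)=T_0(u)+T_6(u)+T_{12}(u)+\sum_{j=1}^2\Big([\omega_j(p)]_{T_{u_j}(u)}+\min\{\zeta_j(p),(3-|u-u_j|)^+\}\Big)$$

for $0\le u\le12$, and

$$\Theta(p,u)=\max\{\psi(p)-\tfrac12,\ 25-2u\}+i\,\big(T_{13}(u)-T_{14}(u)\big)$$

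for $u\ge12$. Both formulas give $1$ at $u=12$. Also $\Theta(p,0)=\Theta(p,6)=1$.

Suppose $\psi(p)>0$ and a vertex of $Z_j$ is leading. Then $\operatorname{Re}\omega_j>0$ and $\zeta_j>1$, so

$$\operatorname{Re}\Theta(p,u)\ge1\quad\text{for } |u-u_j|\le3. \tag{2.2}$$

In particular,

$$\operatorname{Re}\Theta(p,u)\ge\tfrac14\quad\text{for all }u\ge0,\ \text{ if $p$ is within $\tfrac14$ of $p^0$ or $p^1$.} \tag{2.3}$$

**Lemma 2.2.** *Let $p:[0,t^*]\to\mathbb R^V$ and $\tilde\Theta:[0,t^*]\times[0,14]\to\mathbb C\setminus\{0\}$ be continuous. Suppose $\|p(0)-p^0\|\le\frac18$ and $|\tilde\Theta(t,u)-\Theta(p(t),u)|\le\frac18$ for all $t,u$. Then $\psi(p(t))>0$ for all $t$. If also $\|p(t^*)-p^1\|\le\frac18$, the graph is solvable.*

**Proof.** Suppose $\psi(p(t'))=0$, and consider the rectangle $[0,t']\times[13,14]$. The real part of $\tilde\Theta$ is positive on the side $t=0$ and negative on the side $t=t'$. Its imaginary part is positive on $u=13$ and negative on $u=14$. The Poincaré–Miranda theorem gives a zero, which is excluded. This proves the first claim.

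Since $\Theta(p,6)=1$, the function $\tilde\Theta$ has a continuous argument $\theta(t,u)$ with $|\theta(t,6)|<\pi/2$ for all $t$.

Let $v$ be leading at $p(t)$. The component of $[\omega_j]_1$ in the direction $i^{c_j(v)}$ equals $1$. If $\zeta_j>0$, then $v$ is in $Z_j$ or adjacent to it, so $c_j(v)\in\{0,\pm1\}$. Therefore

$$\operatorname{Re}\big(i^{-c_j(v)}\,\Theta(p(t),u_j)\big)\ge1 .$$

It follows that there is a unique integer $n_j\equiv c_j(v)\pmod 4$ with $|\theta(t,u_j)-n_j\pi/2|<\pi/2$.

If $v\in Z_j$, then (2.2) keeps $\tilde\Theta$ in the open right half-plane between $u=6$ and $u=u_j$, so $n_j=0$. Hence $(v,n_1,n_2)$ is a state. It does not change on a time interval throughout which $v$ is leading. Two distinct vertices that are leading at the same time are adjacent, and their integers $n_j$ differ by less than $2$, so their states are adjacent.

Divide $[0,t^*]$ into finitely many intervals, each with a common leading vertex. Since $v^0$ is leading at $0$ and $v^1$ at $t^*$, we obtain the required chain. ∎

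**Lemma 2.3.** *Suppose the graph is solvable. Then there are a continuous path $p:[0,1]\to\mathbb R^V$ from $p^0$ to $p^1$ with $\psi(p(t))=1$, and a continuous function $h(t,u)$ of modulus one, such that*

$$\operatorname{Re}\big(\Theta(p',u)\,\overline{h(t,u)}\big)\ge0\quad\text{whenever }\|p'-p(t)\|\le\tfrac14 \text{ and } u\ge 0 .$$

**Proof.** Follow a chain of states. During a step from $(v,n_1,n_2)$ to $(w,n_1',n_2')$, first raise $p_w$ to $2$ and then lower $p_v$ to $-2$. Meanwhile let $\varphi_j(t)$ move monotonically from $n_j\pi/2$ to $n_j'\pi/2$. Put

$$\chi_j(u)=\min\{1,(2-|u-u_j|)^+\},\qquad h(t,u)=\exp\big(i\chi_1(u)\varphi_1(t)+i\chi_2(u)\varphi_2(t)\big).$$

We check each term of $\Theta(p',u)$. On the supports of $T_0,T_6,T_{12}$ and for $u\ge12$, we have $h=1$, and the corresponding terms have nonnegative real part.

During the step, only the coordinates $v$ and $w$ of $p'$ can be positive. The truncation of $\omega_j$ is therefore a nonnegative combination of $i^{n_j}$ and $i^{n_j'}$. Where it is nonzero, $h=e^{i\varphi_j}$, which makes an angle of at most $\pi/2$ with both.

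Finally, if $\zeta_j(p')>0$, then $n_j=0$ or $n_j'=0$. Hence $|\varphi_j|\le\pi/2$, and $\operatorname{Re}h\ge0$ for $|u-u_j|\le3$. ∎

## 3. Undecidability for variational inequalities

Fix a counter graph. We first build a complementarity system with one equation too many, whose constant terms depend on $p$. We then supply the missing variable, which plays the role of time.

### An Overdetermined Version of the Problem

We represent $\Theta$ by complementarity conditions in the usual way (compare Eaves and Lemke [5]). The function $\Theta$ is obtained from $p$, $u$ and $1$ by rational linear combinations and the operation $r\mapsto r^+$. The condition $y\perp y-r$ is equivalent to $y=r^+$.

Let $\kappa\in(0,\frac17]$ be rational. Introduce variables $y_v$ for $v\in V$, followed by $y_0,y_1,\dots,y_m$. We call them *gates*, and we write $y_0=\kappa u$. Their rows are as follows.

- The rows of $y_v$, $y_1$ and $y_2$ are $y_v-\kappa(p_v+4)$, $y_1-\kappa$ and $y_2-y_0$. For $\|p\|\le3$ we then have $\kappa p_v=y_v-4y_1$, $\kappa=y_1$ and $\kappa u=y_2$.
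- The gates $y_3,\dots,y_{m-1}$ compute $\kappa$ times the successive positive parts in the formula for $\Theta$. Each has a row of the form $y_k$ minus a linear form in earlier gates other than $y_0$. Thus $\kappa\operatorname{Re}\Theta$ and $\kappa\operatorname{Im}\Theta$ are given by linear forms $\ell_R(y)$ and $\ell_I(y)$ that do not involve $y_0$ or $y_m$.
- The row of $y_m$ is $e^Ty-(2/\kappa)y_1-\ell_R(y)$.
- The row of $y_0$ is $y_0-y_2+\ell_I(y)$.

Write the rows as $Ny+q(p)$. The matrix $N$ has unit diagonal, and $q$ is affine in $p$. We have $\|q(p)\|\le1$ for $\|p\|\le3$. For $0\le k\le m$, the component $q_k$ equals $0$ or $-\kappa$ and does not depend on $p$.

Given $y_0=\kappa u\ge0$, the complementarity conditions of the other gates form a triangular system with a unique solution. For $\|p\|\le 3$, this solution satisfies

$$e^Ty-2=\max\Big\{\kappa\operatorname{Re}\Theta,\ \sum_{l\ne m}y_l-2\Big\}.$$

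We can compute $\kappa$ so small that the first term is the larger one for $u\le14$. Then

$$e^Ty-2\ge\kappa\operatorname{Re}\Theta(p,u)\qquad(\|p\|\le3,\ u\ge0), \tag{3.1}$$

$$e^Ty-2+i\,(Ny+q(p))_0=\kappa\,\Theta(p,u)\qquad(\|p\|\le3,\ 0\le u\le14). \tag{3.2}$$

For fixed $y_0$, the solution of the triangular system is a Lipschitz function of the constant terms, with a computable Lipschitz constant. Compute a rational $\delta\in(0,\frac1{100}]$ such that changing these terms by at most $\delta$ changes the left side of (3.2) by at most $\kappa/16$. Put

$$\eta=\delta/50,\qquad \Lambda=4|N|+20 .$$

For each $k\in\{0,\dots,m\}$ and each sign $\sigma=\pm1$, we now add a *switch* $\xi_{k\sigma}$ with row

$$1-\xi_{k\sigma}+\eta\sum_{(k',\sigma')\ne(k,\sigma)}\sigma\sigma'\,\xi_{k'\sigma'} .$$

This switch contributes $-(1+q_k+\sigma\eta)\,\xi_{k\sigma}$ to the row of $y_k$. It contributes $\Lambda\xi_{k\sigma}$ to the row of every other gate, including the gates $y_v$.

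Let $z=(\xi,y)$, and write all the rows as $Hz+b(p)$, where $b(p)=(e,q(p))$. The overdetermined problem is

$$z\perp Hz+b(p),\qquad e^Tz=2. \tag{3.3}$$

We will use the following estimate. Suppose that $\|p\|\le3$, $y\ge0$ and $e^Ty\le2$. Suppose also that one or two switches are nonzero, with values in $[\frac45,\frac65]$. If one of them belongs to a gate other than $y_l$, then

$$\text{row of }y_l\ \ge\ \tfrac45\Lambda-2|N|-3\ >\ 13. \tag{3.4}$$

**Lemma 3.1.** *There is $\gamma>0$ such that $\xi=0$ whenever $\|p\|\le3$, $\|E\|\le\gamma$, $z\perp Hz+b(p)+E$ and $|e^Tz-2|\le\gamma$.*

**Proof.** First let $z$ solve (3.3). A positive switch has a zero row, so it lies within $2\eta$ of $1$. Hence at most two switches are positive, and (3.4) applies. There are three cases to exclude.

If only $\xi_{k\sigma}$ is positive, then $\xi_{k\sigma}=1$, $y_k=1+\sigma\eta$, and the other gates vanish. Thus $e^Tz=2+\sigma\eta\ne 2$.

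If $\xi_{k\sigma}$ and $\xi_{k'\sigma'}$ are positive and $k\ne k'$, then $y=0$ and $e^Tz=2/(1-\sigma\sigma'\eta)\ne2$.

If the two switches of $y_k$ are positive, each equals $1/(1+\eta)$. The other gates vanish, and $y_k\ge2(1+q_k)/(1+\eta)>1$. Thus $e^Tz>2$.

So $\xi=0$. If no $\gamma$ existed, a limit of approximate solutions would solve (3.3) with some switch at least $\frac12$, which we have just excluded. ∎

By (2.3), (3.1) and Lemma 3.1, problem (3.3) has no solution for $p=p^0$ or $p=p^1$. The next lemma shows that the only way to deform one of these problems into the other without meeting a solution is to simulate the machine.

**Lemma 3.2.** *There is $\lambda>0$ with the following property. Let the vector function $\beta(t,z)$ and the scalar function $\beta_0(t,z)$ be continuous for $t\in[0,1]$ and all $z$, and $\lambda$-Lipschitz in $z$. For $j=0,1$, let $(\beta(j,0),\beta_0(j,0))$ be a positive multiple of a vector within $\lambda$ of $(b(p^j),2)$. If*

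$$z\perp Hz+\beta(t,z),\qquad e^Tz=\beta_0(t,z) \tag{3.5}$$

*has no solution $(t,z)$, then the graph is solvable.*

**Proof.** The constants in $O(\lambda)$ depend only on the system (3.3). Put $\alpha(t)=\beta_0(t,0)/2$. When $\alpha(t)>0$, there is a unique representation

$$\beta(t,0)/\alpha(t)=b(p(t))+E(t)$$

in which $E$ vanishes in the rows of the gates $y_v$. Call $t$ *good* if $\alpha(t)>0$, $\|p(t)\|\le3$ and $\|E(t)\|\le\delta$. For $j=0,1$ we have $p(j)=p^j+O(\lambda)$ and $E(j)=O(\lambda)$.

The set of good times is closed. Indeed, if $\alpha$ vanished at a limit $t$ of good times, then $\beta(t,0)=0$, and $z=0$ would solve (3.5).

Let $[0,t^*]$ be the maximal initial interval of good times. On this interval, divide $z$ by $\alpha(t)$. Then (3.5) becomes

$$z\perp Hz+b(p(t))+E(t)+R(t,z),\qquad W:=e^Tz-2+R_0(t,z)=0 .$$

Here $R$ and $R_0$ are continuous, are $\lambda$-Lipschitz in $z$, and vanish at $z=0$. We will show that $\|E(t)\|<\delta$ and $\|p(t)\|<3$ on $[0,t^*]$.

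*The switches confine $E$.* Select either the two variables $\xi_{k\sigma},y_k$, or two switches $\xi_{k\sigma},\xi_{k'\sigma'}$ with $k\ne k'$. Set all other variables to zero, and equate the two selected rows to zero.

For $R=0$ this is a nonsingular linear system. For small $\lambda$, the contraction principle gives a unique solution, continuous in $t$, whose two entries lie in $[\frac45,\frac65]$. The rows of the other switches are positive, and by (3.4) so are the rows of the other gates. Thus all the complementarity conditions hold, and therefore $W\ne0$ throughout $[0,t^*]$.

Let $E_{k\sigma}$ and $E_k$ denote the components of $E$ in the rows of $\xi_{k\sigma}$ and $y_k$. Solving the two types of systems gives, respectively,

$$W=\sigma\eta+(2+q_k+\sigma\eta)E_{k\sigma}-E_k+O(\lambda), \tag{3.6}$$

$$W=\frac{2\sigma\sigma'\eta+E_{k\sigma}+E_{k'\sigma'}}{1-\sigma\sigma'\eta}+O(\lambda). \tag{3.7}$$

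For small $\lambda$ these have the signs $\sigma$ and $\sigma\sigma'$ at $t=0$, and hence on all of $[0,t^*]$.

Fix $k\ne k'$. By (3.7), each of the four numbers $\sigma\sigma'(E_{k\sigma}+E_{k'\sigma'})$ is at least $-3\eta$. Their sum is zero, so each has absolute value at most $9\eta$. Applying this to three distinct indices $k$ gives $|E_{k\sigma}|\le14\eta$. Now (3.6) gives $\sigma E_k\le44\eta$ for both signs $\sigma$. Thus $\|E\|\le44\eta<\delta$.

*The gates confine $p$.* Set $\xi=0$ and $y_0=\kappa u$ with $0\le u\le14$. Impose the complementarity conditions of all gates except $y_0$. For small $\lambda$, the contraction principle applied to the triangular system gives a unique solution, continuous in $(t,u)$. The rows of the switches are positive at this solution. Define

$$\tilde\Theta(t,u)=\big(W+i\cdot\text{row of }y_0\big)/\kappa .$$

A zero of $\tilde\Theta$ would solve (3.5). By (3.2) and the choice of $\delta$,

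$$|\tilde\Theta(t,u)-\Theta(p(t),u)|\le\tfrac1{16}+O(\lambda)\le\tfrac18 .$$

Lemma 2.2 yields $\psi(p(t))>0$, and so $\|p(t)\|<3$.

Both inequalities are strict at $t^*$, so maximality forces $t^*=1$. The second assertion of Lemma 2.2 now shows that the graph is solvable. ∎

### The Complementarity Problem

Add two variables $s_1,s_2$, and let $x=(s_1,s_2,z)$. Write $a=e^Tz/2$ and $b^j=b(p^j)$. Define the square matrix $A$ by

$$Ax=\big(a-s_2,\quad a-s_1,\quad Hz+(a-s_1)\,b^0+s_1b^1\big). \tag{3.8}$$

**Theorem 3.1.** *From a two-counter machine and an initial configuration one can compute an integer $R_0$ matrix $A$ of degree zero with the following properties.*

*(a) If the machine does not halt, there is $\lambda'>0$ such that $x\perp Ax+G(x)$ has a solution for every $G:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant at most $\lambda'$.*

*(b) If the machine halts, there is a polynomial map $G(x,\varepsilon)$ with $G(x,0)=0$ such that, for all sufficiently small $\varepsilon>0$, the problem $x\perp Ax+G(x,\varepsilon)$ has no solution with $\|x\|\le1$.*

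**Proof.** Apply (3.8) to the graph of Lemma 2.1. The matrix is rational and computable. The assertions are invariant under positive scaling, so denominators can be cleared at the end.

*The $R_0$ property.* Let $x\perp Ax$. If $a=0$, then $x=0$. If $a>0$, the first two rows force $s_1=0$ or $s_1=a$. Then $z/a$ solves (3.3) for $p^0$ or $p^1$, which is impossible.

*The degree.* Replace $\ell_R$ by $\ell_R+\theta y_1$, and let $\theta$ increase from $0$ to $4$. This adds $\theta$ to $\operatorname{Re}\Theta$ in (3.1). It lowers the bound in (3.4) by at most $8$, so the case analysis in Lemma 3.1 remains valid. Hence the matrix remains $R_0$.

For $\|p\|\le2$ we have $\operatorname{Re}\Theta>-4$, so at $\theta=4$ problem (3.3) has no solution for any such $p$. We may therefore move $b^1$ linearly to $b^0$ within the class $R_0$. For the final matrix, subtract $1$ from the second row. A solution would have $a\ge1$, and $z/a$ would solve (3.3) for $p^0$. So there is no solution, and the degree is zero.

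*Proof of (a).* Write $G=(G_1,G_2,G_z)$. For $t\in\mathbb R$ and any $z$, put $s_2=t^+$, and let $s_1$ be the unique solution of

$$s_1=(t+G_2-G_1)^+ .$$

Here and below $G$ is evaluated at $(s_1,s_2,z)$. For small $\lambda'$ this equation is a contraction, and its solution is continuous in $(t,z)$ and $O(\lambda')$-Lipschitz in $z$. Define

$$\beta=(t^--G_2)\,b^0+s_1b^1+G_z,\qquad \beta_0=2(t^-+s_1-G_2).$$

These functions are also continuous and $O(\lambda')$-Lipschitz in $z$.

Take $z=0$. As $t\to-\infty$, we eventually have $s_1=s_2=0$, so $(\beta,\beta_0)/|t|\to(b^0,2)$. As $t\to+\infty$, we have $s_1=t\,(1+O(\lambda'))+O(1)$, so $(\beta,\beta_0)/t$ is eventually within $O(\lambda')$ of $(b^1,2)$.

The graph is not solvable. For small $\lambda'$, Lemma 3.2 applied on a long interval $[-T,T]$ therefore provides a solution $(t,z)$ of (3.5).

The equation $e^Tz=\beta_0$ says that $a-s_1+G_2=t^-$. Thus the second row of $Ax+G(x)$ equals $t^-$, which is complementary to $s_2=t^+$. The first row equals $s_1-(t+G_2-G_1)$, which is complementary to $s_1$. The remaining rows equal $Hz+\beta$. Hence $x\perp Ax+G(x)$.

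*Proof of (b).* Take $p(t)$ and $h$ from Lemma 2.3. By the Weierstrass theorem, choose a polynomial path $P$ and a complex-valued polynomial $Q$ such that

$$\|P(t)-p(t)\|\le\tfrac18,\qquad \operatorname{Re}\big(Q(t,u)\overline{h(t,u)}\big)>0\qquad(0\le t\le1,\ 0\le u\le14).$$

Let $\mu=\varepsilon^K$ with $K>\deg P$. Choose $K'$ so large that

$$\hat Q(x,\varepsilon)=\varepsilon^{K'}Q\big(s_2/\varepsilon,\ y_0/(\kappa\mu)\big)$$

is a polynomial divisible by $\varepsilon$. Let $e_0$ be the unit vector for the row of $y_0$, and put

$$G_2=-\mu+\tfrac12\mu\operatorname{Re}\hat Q,\qquad G_1=\varepsilon+G_2,\qquad G_z=G_2b^0+\mu\,b\big(P(s_2/\varepsilon)\big)+\mu\,(\operatorname{Im}\hat Q)\,e_0 .$$

This is a polynomial map that vanishes at $\varepsilon=0$.

Suppose $x$ is a solution with $\|x\|\le1$. Let $\tau=a-s_1+G_2$ be the second row. The first two conditions are

$$s_1\perp\tau+s_1-s_2+\varepsilon,\qquad s_2\perp\tau. \tag{3.9}$$

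Put

$$\alpha=\tau+s_1+\mu,\qquad \tilde p=\frac{\tau p^0+s_1p^1+\mu P(s_2/\varepsilon)}{\alpha},\qquad z'=z/\alpha .$$

Since $b$ is affine, we obtain

$$z'\perp Hz'+b(\tilde p)+\frac\mu\alpha(\operatorname{Im}\hat Q)\,e_0,\qquad e^Tz'-2+\frac\mu\alpha\operatorname{Re}\hat Q=0. \tag{3.10}$$

The terms that contain $\hat Q$ are $O(\varepsilon)$, uniformly in $x$. By (3.9), there are three cases.

(i) $s_2=0$. Then $s_1=0$, and $\tilde p$ is within $\frac18$ of $p^0$.

(ii) $s_2>\varepsilon$. Then $\tau=0$ and $s_1=s_2-\varepsilon$. We have $\|P(s_2/\varepsilon)-p^1\|\le\frac18+C\varepsilon^{-\deg P}s_1$ for a constant $C$. Hence $\|\tilde p-p^1\|\le\frac18+C\varepsilon^{-\deg P}\mu\le\frac14$ for small $\varepsilon$.

(iii) $0<s_2\le\varepsilon$. Then $\tau=s_1=0$, $\alpha=\mu$, and $\tilde p=P(t)$ with $t=s_2/\varepsilon\in(0,1]$.

In every case $\|\tilde p\|\le3$, so Lemma 3.1 shows that the switches vanish when $\varepsilon$ is small. With $u=y_0'/\kappa$, relations (3.1) and (3.10) give $\operatorname{Re}\Theta(\tilde p,u)\le O(\varepsilon)$. By (2.3), this excludes (i) and (ii).

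In case (iii) it excludes $u=0$, where $\Theta=1$, and $u>14$, where $\operatorname{Re}\Theta\ge\frac14$. So $0<u\le14$, and the row of $y_0$ vanishes. Now (3.2) and (3.10) give

$$\kappa\,\Theta(P(t),u)+\varepsilon^{K'}Q(t,u)=0 .$$

Multiply by $\overline{h(t,u)}$ and take real parts. The first term is nonnegative by Lemma 2.3, and the second is positive. This contradiction completes the proof. ∎

**Corollary 3.1.** *No algorithm decides whether an integer $R_0$ matrix is persistent.*

**Proof.** In case (b) of Theorem 3.1, the polynomial $Ax+G(x,\varepsilon)$ shows that $A$ is not persistent.

In case (a), let $F$ be as in Definition 2.1. On a small box about $0$, and for small $\varepsilon$, the function $F(x,\varepsilon)-Ax$ has arbitrarily small Lipschitz constant. Extend it to $\mathbb R^n$ by composing with the projection onto the box. The theorem gives a solution. By (2.1) its norm is $O(\|F(0,\varepsilon)\|)$, so it lies in the box and tends to $0$. Thus $A$ is persistent exactly when the machine does not halt. ∎

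It is natural to try to test persistence on a finite-dimensional family of perturbations. Call an $R_0$ matrix $A$ *$k$-stable* if, for every $\rho>0$, the problem $x\perp Ax+G(x)$ has a solution with $\|x\|\le\rho$ for all polynomial maps $G$ of degree at most $k$ with sufficiently small coefficients. For $k=1$ this is the usual stability of a solution of a linear complementarity problem [3, Section 7.3].

**Corollary 3.2.** *There is no computable function $k(A)$ on integer $R_0$ matrices such that $k(A)$-stability implies persistence. In particular, for every $k$ some $k$-stable matrix is not persistent.*

**Proof.** For given $k$, the property of being $k$-stable is a first-order sentence over the reals, so it is decidable (Tarski [19]). In case (a) of Theorem 3.1, $A$ is $k$-stable for every $k$, by the argument of Corollary 3.1. In case (b) it is not persistent. Testing $k(A)$-stability would therefore decide the halting problem. ∎

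## 4. Relations to Directional Differentiability and to Nash Equilibria

Let $F$ be continuously differentiable, with

$$F(0,0)=0,\qquad \nabla_xF(0,0)=M,\qquad \nabla_\varepsilon F(0,0)=q. \tag{4.1}$$

Suppose that $M$ has positive entries. Then the linear independence and second order conditions of Qiu and Magnanti [16] hold at the origin.

Let $D$ be the set of limits of sequences $x^k/\varepsilon_k$, where $\varepsilon_k\downarrow0$ and $x^k$ solves $\mathrm{VI}(\varepsilon_k)$ in a fixed small neighborhood of $0$. Let $S^\perp$ be the solution set of the linearized problem $x\perp Mx+q$. By [16, Theorems 2.4 and 3.1], the quotients $x^k/\varepsilon_k$ are bounded and $D\subseteq S^\perp$. The perturbed solution set is differentiable in the direction $1$, in the sense of that paper, exactly when $D$ is a singleton [16, Lemma 3.1]. Conjecture 3.1 of [16] asserts that $D=S^\perp$.

**Example 4.1.** Let $F(x,\varepsilon)=(x_1+x_2-\varepsilon,\ x_1+x_2-\varepsilon+\varepsilon^2)$. For $\varepsilon>0$ the only solution is $(\varepsilon,0)$, so $D=\{(1,0)\}$. But $S^\perp$ is the whole segment from $(1,0)$ to $(0,1)$.

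The conjecture therefore needs a further hypothesis, and one would like to know for which linearizations it is true. The next theorem shows that no algorithm can recognize them.

**Theorem 4.1.** *From a two-counter machine and an initial configuration one can compute a matrix $M$ with positive integer entries and an integer vector $q$ such that $S^\perp$ consists of exactly two points $d^1,d^2$, and the following statements hold.*

*(a) If the machine does not halt, then $D=S^\perp$ for every $C^1$ function $F$ satisfying (4.1). For each such $F$, the perturbed solution set is not differentiable in the direction $1$.*

*(b) If the machine halts, then $D=\{d^2\}$ for some polynomial $F$ satisfying (4.1). For this $F$, the perturbed solution set is differentiable in the direction $1$.*

**Proof.** Take $A$ from Theorem 3.1 and integers $L>K>|A|$. For $X=(r_1,r_2,x)$, put $\rho=L(r_1+r_2+e^Tx-1)$ and

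$$MX+q=\big(\rho,\quad \rho+r_1-Ke^Tx,\quad \rho e+Ax\big).$$

All entries of $M$ are positive, and $q=-Le$.

Let $X\perp MX+q$, so that $\rho\ge0$. If $\rho=0$, then $x=0$, $r_1+r_2=1$ and $r_1r_2=0$. This gives the solutions $d^1=(1,0,0)$ and $d^2=(0,1,0)$.

Suppose $\rho>0$, so that $r_1=0$. If $x=0$, then $r_2$ and its row are both positive, which is impossible. If some $x_l>0$, then $\rho=-(Ax)_l<Ke^Tx$, and the second row is negative. Hence $S^\perp=\{d^1,d^2\}$.

Near $d^1$, in the coordinates $(\rho,r_2,x)$, we have

$$\min(X,MX+q)=\big(\rho,\ r_2,\ \min(x,\rho e+Ax)\big).$$

Shrinking the term $\rho e$ to zero shows that the index of $d^1$ is the degree of $A$, which is zero. Since $M$ has degree one, $d^2$ has index one.

For any $C^1$ function $F$ satisfying (4.1), write

$$F(\varepsilon X,\varepsilon)/\varepsilon=MX+q+R(X,\varepsilon).$$

On the box $\|X\|\le2$, the norm and the Lipschitz constant of $R(\cdot,\varepsilon)$ tend to zero with $\varepsilon$. A solution of nonzero index survives uniformly small perturbations, so $d^2\in D$ for every such $F$.

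(a) Extend $R$ beyond the box by projection, and set $r_2=0$. By the contraction principle, the equation $\rho+R_1=0$ determines $r_1$ as a function of $x$, with a Lipschitz constant that is bounded as $\varepsilon\downarrow0$. The rows of $x$ become $Ax+G(x)$, where $G=R_x-R_1e$ and $R_x$ is the block of $R$ in those rows. The norm and the Lipschitz constant of $G$ tend to zero.

By Theorem 3.1(a) and (2.1), there are solutions $x$ tending to $0$. Along them $r_1\to1$, and the second row tends to $1$. Thus $d^1\in D$.

(b) Take $G$ from Theorem 3.1(b), and let

$$F(X,\varepsilon)=MX+\varepsilon q+\big(0,\ 0,\ \varepsilon\,G(x/\varepsilon,\varepsilon^k)\big).$$

For large $k$ the last term is a polynomial divisible by $\varepsilon^2$, so (4.1) holds. A rescaled solution near $d^1$ has $r_1>0$, and hence $\rho=0$. Then $x\perp Ax+G(x,\varepsilon^k)$ with $\|x\|\le1$, which is impossible for small $\varepsilon$. Thus $d^1\notin D$. ∎

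The restriction to $C^1$ functions in (a) is necessary. The assumptions of [16] also admit the perturbation $\varepsilon^2G(x/\varepsilon^2)$ of the rows of $x$, with $G$ from Proposition 2.1. That perturbation removes $d^1$ whether or not the machine halts.

We close with an equilibrium problem in which each agent solves a strictly convex program. The construction uses the imitation device of McLennan and Tourky [11].

**Corollary 4.1.** *Consider two-player games on boxes, with rational quadratic costs that are strictly convex in each player's own variable. No algorithm decides whether a given isolated Nash equilibrium survives all $C^2$-small perturbations of the costs, in the sense that each of its neighborhoods contains an equilibrium of every sufficiently close game.*

**Proof.** Take $A$ from Theorem 3.1. Player 1 chooses $x\in[0,1]^n$ and has cost $\frac12x^Tx+x^T(Ay-y)$. Player 2 chooses $y\in[-2,2]^n$ and has cost $\frac12(y-x)^T(y-x)$. The equilibria with $\|x\|<1$ are characterized by $y=x$ and $x\perp Ax$, so $(0,0)$ is isolated.

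A $C^2$-small perturbation preserves the strict convexity. The best reply of player 2 becomes $y=x+r(x)$, where $r$ has small norm and small Lipschitz constant. At this reply, the gradient of the first cost with respect to $x$ is $Ax+G(x)$, where $G$ is small in the same sense. If the machine does not halt, extend $G$ by projection. Theorem 3.1(a) and (2.1) then give an equilibrium near the origin.

If the machine halts, add $x^TG(y,\varepsilon)$ to the first cost, with $G$ from Theorem 3.1(b). This perturbation tends to zero with all its derivatives. For small $\varepsilon>0$ it leaves no equilibrium with $\|x\|<1$. ∎
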